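# A Shared Benchmark for Any Number of Language Models: Minimax Per-Model Contamination Is of Order 1 − AUC under Ignorable Membership

Claude

*Autonomous unpublished manuscript*

## Abstract

Large language models can be compared fairly only on a benchmark that none of them has substantially seen. Existing joint decontamination controls the fraction of selected items seen by at least one of $K$ models. The worst-case error of a leaderboard, however, equals a smaller quantity: the largest fraction seen by any single model. We determine how small this quantity can be made. We assume independent items, known members for calibration, and ignorable membership. Training sets may overlap arbitrarily, and the scores of different models may be arbitrarily dependent.

We propose Staircase Conformal Selection (**SCS**), which orders the models greedily and filters the $j$-th at a threshold proportional to $j$. With high probability, at every sample size, it keeps the contamination of all $K$ models below $\alpha$. Suppose further that a fixed fraction of the pool is clean and that every detector is at least as good as a given ROC curve. With sample sizes logarithmic in $K$, SCS then discards a fraction $O((1-\mathrm{AUC})/\alpha+\alpha)$ of the clean items. For every curve and every $K$, it is minimax optimal in large samples, up to constant factors in the loss and the level. Consequently, the smallest level at which arbitrarily many models can share 90% of the clean items is of order $1-\mathrm{AUC}$.

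## 1 Introduction

Public benchmarks leak into the training corpora of large language models (LLMs), and a model that has seen a test item may answer it from memory (Sainz et al., 2023). Different models see different items, so leakage distorts their ranking as well as their scores. An auditor therefore needs one set of items on which all audited models can be compared.

Detection scores such as Min-K% (Shi et al., 2024) give noisy evidence of membership, and conformal calibration turns that evidence into error control for one model (Liu et al., 2026a). Liu, Zeng and Wei (2026b) introduced the problem of selecting a shared benchmark for $K$ models. Their criterion is the global contamination rate (GCR), the expected fraction of selected items seen by at least one model. They prove asymptotic control under shape conditions on the maximum of the $K$ conformal $p$-values and study power empirically. This leaves a basic question open: *how good must a detector be for a large collection of models to share a benchmark?*

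Under GCR, no fixed imperfect detector is good enough. Once $K$ is large, distribution-free GCR control at a small level must discard a constant fraction of the clean items (Theorem 4(b)). But GCR asks for more than a comparison needs. Memory can change a model's score only on the items that this model has seen. We therefore require the shared benchmark to have contamination at most $\alpha$ *for each model*. This imposes $K$ false discovery constraints, with $K$ different sets of nulls, on a single selected set.

We show that the cost of these constraints stays bounded as $K\to\infty$, and that it is governed by the area under the detector's ROC curve (AUC). Unless stated otherwise, the results assume independent items and ignorable membership (Assumption 1). The power results also assume that a fraction $\tau$ of the pool is clean and that the detectors obey a common ROC bound. Constants depend only on $\tau$.

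Our contributions are the following.

1. We propose Staircase Conformal Selection (**SCS**), which has no tuning parameters. With probability $1-\delta$, it controls the contamination of all $K$ models at every sample size (Theorem 2). It needs neither shape conditions nor calibration items shared by all models.
2. We bound the fraction of clean items that SCS discards, using sample sizes logarithmic in $K$ (Theorem 3). A lower bound matches this for every ROC curve and every $K$, up to constants in the loss and the level (Theorem 4). The best level attainable for all $K$ with 90% power is therefore of order $1-\mathrm{AUC}$ (Corollary 5).
3. We also determine the large-sample minimax loss for i.i.d. items without ignorability (Theorem 6). For a Gaussian detector with shift $\mu$ and $\alpha\to0$, full power requires $\mu^2/\log(1/\alpha)$ to reach a sharp threshold. It is $2$ for one model, $4$ for arbitrarily many models, and $8$ for arbitrarily many models without ignorability (Corollary 7).

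## 2 Preliminary

**Setup.** We audit $K$ models on $n$ candidate items. The unknown indicator $M_i^k$ equals one if model $k$ was trained on item $i$. We treat $M$ as fixed and write
$$D_k=\{i:M_i^k=1\},\qquad N=[n]\setminus\bigcup_{k}D_k .$$
The items of $N$ are clean, or *jointly pure*.

**Training data detection.** Item $i$ has a score vector $T_i=(T_i^1,\dots,T_i^K)$, and large scores suggest membership. For each model $k$, the auditor also has the scores $W_1^k,\dots,W_m^k$ of $m$ known members. These are i.i.d. with a continuous CDF $G_k$, and the whole array $W$ is independent of the candidates. Calibration items may be shared by the models or differ between them.

**Conformal inference for joint selection.** The conformal rank of a score is
$$R_i^k=\#\{s\le m:W_s^k\le T_i^k\},$$
and its conformal $p$-value is $(1+R_i^k)/(m+1)$. Liu et al. (2026b) threshold the largest of an item's $K$ $p$-values in order to control
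$$\mathrm{GCR}(\mathcal S)=\mathbb E\big[|\mathcal S\setminus N|/(1\vee|\mathcal S|)\big].$$

## 3 Shared Benchmarks with Per-Model Control

### 3.1 Problem formulation

For a selected set $\mathcal S$, define the **model-wise contamination proportion** (MCP) and the **loss** by
$$\mathrm{MCP}_k(\mathcal S)=\frac{|\mathcal S\cap D_k|}{1\vee|\mathcal S|},\qquad \mathrm{MCP}(\mathcal S)=\max_k\mathrm{MCP}_k(\mathcal S),\qquad \mathrm{Loss}(\mathcal S)=\frac{|N\setminus\mathcal S|}{1\vee|N|}.$$
When $N\neq\emptyset$, the power of Liu et al. (2026b) is $1-\mathbb E\,\mathrm{Loss}(\mathcal S)$.

**MCP is the worst-case error of the leaderboard.** Suppose each model receives a mark in $[0,1]$ on each item, and exposure changes the mark only when $M_i^k=1$. Then model $k$'s average on $\mathcal S$ changes by at most $\mathrm{MCP}_k(\mathcal S)$. Equality holds if exposure turns every affected mark from $0$ to $1$. Thus $\mathrm{MCP}(\mathcal S)\le\alpha$ is necessary and sufficient to guarantee that all $K$ averages are within $\alpha$ of their exposure-free values on $\mathcal S$.

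**Assumption 1 (Ignorable membership).** The vectors $T_1,\dots,T_n$ are independent, and:

- (a) If $M_i^k=1$, then $\mathbb P(G_k(T_i^k)\le t)\le t$ for all $t\geq 0$.
- (b) There is a random vector $Y\in\mathbb R^K$ such that, for every $i$, the subvector $(T_i^k)_{k:M_i^k=0}$ has the law of $(Y^k)_{k:M_i^k=0}$.

**Justification.** Give each item $2K$ potential scores, one with and one without exposure for each model, drawn i.i.d. across items from any joint law. Assumption 1 holds if membership is assigned independently of these scores and calibration members come from the same population. This idealizes the random splits of Liu et al. (2026b) and contains their synthetic model. It permits any dependence across models, such as that caused by item difficulty. The auditor does not know the law of $Y$.

An *instance* is a matrix $M$ together with a score distribution satisfying Assumption 1. A possibly randomized procedure has *level $\alpha$* if $\max_k\mathbb E\,\mathrm{MCP}_k(\mathcal S)\le\alpha$ on every instance. Our lower bounds need only this weak requirement. Our procedure controls the maximum itself.

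The quality of detector $k$ is described by
$$f_k(t)=\mathbb P(G_k(Y^k)>t).$$
This is its false positive rate when it misses a fraction $t$ of calibration members, so $\int_0^1f_k=1-\mathrm{AUC}_k$ (Bamber, 1975).

Fix $\tau\in(0,1)$ and any nonincreasing $f:(0,\infty)\to[0,1]$ that vanishes on $[1,\infty)$. Let $\mathcal C(f,\tau)$ be the class of instances with $|N|\ge\tau n$ and $f_k\le f$ for all $k$. Our results are expressed through
$$A=\int_0^1f(t)\,dt,\qquad L_K(\gamma)=\sum_{j=1}^Kf(j\gamma).$$
Here $A$ is one minus the AUC of the bounding curve. By monotonicity,
$$L_K(\gamma)\le A/\gamma\quad\text{for all }K,\qquad L_K(\gamma)\ge A/\gamma-1\quad\text{for }K\ge1/\gamma. \tag{1}$$

### 3.2 An oracle baseline: the greedy staircase

Filtering every model at one threshold $\gamma$ can discard a fraction $Kf(\gamma)$ of the pure items. Increasing thresholds avoid this if the models are suitably ordered. Suppose an oracle supplies the CDFs $G_k$ and an ordering $k_1,\dots,k_K$ in which each $D_{k_j}$ covers as many new items as possible.

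**Lemma 1 (Greedy staircase).** *On an instance in $\mathcal C(f,\tau)$, let $\mathcal S=\{i:G_{k_j}(T_i^{k_j})\le j\gamma\text{ for all }j\}$. Then*
$$\max_k\mathbb E|\mathcal S\cap D_k|\le\gamma\,(n-|N|),\qquad \mathbb E\,\mathrm{Loss}(\mathcal S)\le L_K(\gamma)\le A/\gamma .$$

*Proof.* The loss bound is a union bound. For $i\notin N$, let $\sigma(i)$ be the first $j$ with $i\in D_{k_j}$. Item $i$ survives with probability at most $\gamma\sigma(i)$. For every $k$, the greedy choice gives
$$\sum_{i\in D_k}\sigma(i)=\sum_{j}\Big|D_k\setminus\bigcup_{\ell<j}D_{k_\ell}\Big|\le\sum_j\Big|D_{k_j}\setminus\bigcup_{\ell<j}D_{k_\ell}\Big|=n-|N|.\qquad\square$$

Models after position $1/\gamma$ are never filtered, yet the bound covers them too. It remains to find and certify an ordering from the same noisy scores that are being filtered.

### 3.3 Staircase Conformal Selection (SCS)

At step $j$, SCS lets each model flag the remaining items whose $p$-values exceed roughly $j\gamma$, and it deletes the largest flagged set. The size of that set bounds, for every model at once, the number of members not yet covered. Substituting these bounds into the proof of Lemma 1 gives a certificate.

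> **Algorithm 1: Staircase Conformal Selection**
>
> **Input:** ranks $R_i^k$, level $\alpha\in(0,1)$, failure probability $\delta\in(0,1)$.
>
> For $\gamma=\frac12,\frac14,\frac18,\dots$:
>
> 1. Set $\Lambda=\log\frac{2K^2}{\delta\gamma^2}$. If $m\gamma\le2\Lambda$, **return** $\emptyset$.
> 2. Set $S_0=[n]$ and $h=(\sqrt{m\gamma}-\sqrt{2\Lambda})^2$. Define
> $$\mathrm{up}_j(x)=(\sqrt x+\sqrt{2j\Lambda})^2,\qquad \mathrm{lo}_j(x)=(\sqrt x-\sqrt{2j\Lambda})_+^2 .$$
> 3. For $j=1,\dots,1/\gamma$:
>    - Let $F_j^k=\{i\in S_{j-1}:R_i^k\ge jh\}$, and choose $k_j\in\arg\max_k|F_j^k|$.
>    - Set $d_j=|F_j^{k_j}|$ and $S_j=S_{j-1}\setminus F_j^{k_j}$.
>    - Set $b_j=\mathrm{lo}_j(|S_{j-1}|)/n-j\gamma$. Set $u_j=\mathrm{up}_j(d_j)/b_j$ if $b_j>0$, and $u_j=\infty$ otherwise.
>    - Set $B_j=\mathrm{up}_j\big(\gamma\sum_{\ell\le j}u_\ell\big)+u_j$.
>    - If $B_j\le\alpha|S_j|$, **return** $\mathcal S=S_j$.

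Each step takes $O(nK)$ operations. The algorithm uses neither $f$ nor $\tau$.

**Theorem 2 (Finite-sample control).** *Under Assumption 1, for all $n$, $m$, $K$ and $M$, the output of SCS satisfies*
$$\mathbb P\big(\mathrm{MCP}(\mathcal S)\le\alpha\big)\ge1-\delta .$$
*In particular, SCS run at $\alpha/2$ with $\delta\le\alpha/2$ has level $\alpha$.*

**Theorem 3 (Power).** *Let $c_\tau=\tau^3/4800$ and $\lambda=\log\frac{2K}{\alpha\delta}$. There is a constant $C_\tau$ with the following property. If $n\ge C_\tau\lambda/\alpha^2$ and $m\ge C_\tau\lambda/\alpha$, then on every instance in $\mathcal C(f,\tau)$, with probability at least $1-\delta$,*
$$\mathrm{Loss}(\mathcal S)\ \le\ 4L_K(c_\tau\alpha)+\frac{C_\tau\lambda}{\alpha n}\ \le\ \frac{4A}{c_\tau\alpha}+\alpha .$$

The last bound does not involve $K$, and the sample size conditions allow exponentially many models. The proofs are in Appendices A.2 and A.3.

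## 4 Optimality results

### 4.1 Main results

**The staircase sum is unavoidable.** The sum $L_K$ arose from a union bound for one particular rule. The next theorem shows that every procedure must pay it.

**Theorem 4 (Lower bounds).** *Fix $f,\tau,\alpha,n,m,K$, and let $\gamma=16\alpha/(1-\tau)$.*

*(a) For every level-$\alpha$ procedure, some instance in $\mathcal C(f,\tau)$ has*
$$\mathbb E\,\mathrm{Loss}(\mathcal S)\ge\tfrac18\min\{1,L_K(\gamma)\}-e^{-(1-\tau)^2n/2}.$$

*(b) For every procedure with $\mathrm{GCR}\le\alpha$ on all instances, the same holds with $Kf(\gamma)$ in place of $L_K(\gamma)$.*

The proof is in Appendix A.4. For (a), it combines overlapping training sets at all dyadic scales, and each scale forces the auditor to pay for one strip of the area $A$. If $f$ comes from a pair of score laws with a monotone likelihood ratio, the hard instance can have exactly those marginal laws. Part (b) shows that the cost of GCR control grows linearly in $K$, until it is of constant order, whenever $f(\gamma)>0$.

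**The attainable level is of order $1-\mathrm{AUC}$.** Define the large-sample minimax loss
$$\mathcal R_K(\alpha)=\limsup_{n,m\to\infty}\ \inf_{\text{level }\alpha}\ \sup_{\mathcal C(f,\tau)}\mathbb E\,\mathrm{Loss}(\mathcal S).$$
The best level at which any number of models can keep 90% of the pure items is
$$\alpha^*=\inf\Big\{\alpha\in(0,1]:\sup_K\mathcal R_K(\alpha)\le\tfrac1{10}\Big\}.$$

**Corollary 5 (The AUC law).** *Under Assumption 1, for every $f$, $\tau$, $K$ and $\alpha\in(0,1)$,*
$$\tfrac18\min\Big\{1,L_K\Big(\frac{16\alpha}{1-\tau}\Big)\Big\}\le\mathcal R_K(\alpha)\le4L_K\Big(\frac{c_\tau\alpha}2\Big).$$
*Consequently,*
$$\frac{1-\tau}{32}\,A\ \le\ \alpha^*\ \le\ \frac{80}{c_\tau}\,A .$$

*Proof.* The lower bound on $\mathcal R_K$ is Theorem 4(a). For the upper bound, run SCS at $\alpha/2$, apply Theorems 2 and 3, and let $n,m\to\infty$ and then $\delta\to0$. If $\alpha\ge80A/c_\tau$, then (1) gives $\mathcal R_K(\alpha)\le1/10$ for all $K$. If $\alpha\le(1-\tau)A/32$, then (1) gives $\mathcal R_K(\alpha)\ge1/8$ for $K\ge1/\alpha$. $\square$

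For one model, the loss is determined by the ROC curve at miss rates of order $\alpha$. For many models, the attainable level is determined by the area, whatever the shape of the curve.

### 4.2 Sensitivity analysis

**Effect of dropping ignorability.** The pattern of exposure may depend on how memorable an item is. The following assumption allows this, since it constrains each model's members only on average.

**Assumption 2 (Marginal validity).** The pairs $(M_i,T_i)$ are i.i.d., and $\mathbb P(G_k(T_i^k)\le t\mid M_i^k=1)\le t$ for all $k$ and $t\ge0$.

Define $\mathcal R_K^{\rm marg}(\alpha)$ in the same way as $\mathcal R_K(\alpha)$, with two changes. The level must hold for all laws satisfying Assumption 2. The supremum runs over those laws with $\mathbb P(i\in N)\ge\tau$ and $\mathbb P(G_k(T_i^k)>t\mid i\in N)\le f(t)$ for all $k$ and $t>0$.

**Theorem 6 (Minimax loss under marginal validity).** *Let $K(t)=\min\{K,\lfloor1/t\rfloor\}$, $\gamma_1=8\alpha/(1-\tau)$ and $\gamma_2=\alpha\tau/8$. Then*
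$$\tfrac14\min\{1,K(\gamma_1)f(\gamma_1)\}\le\mathcal R_K^{\rm marg}(\alpha)\le3K(\gamma_2)f(\gamma_2/2).$$

The cost still stops growing when $K$ is of order $1/\alpha$. However, each of these models now pays at the strictest step of the staircase.

**Effect of the number of models for a Gaussian detector.** Let members score $\mathcal N(\mu,1)$ and non-members $\mathcal N(0,1)$, so that $f(t)=\Phi(\Phi^{-1}(1-t)-\mu)$.

**Corollary 7 (Sharp thresholds).** *Fix $\tau$ and $r>0$, set $\mu^2=r\log(1/\alpha)$, and let $\alpha\to0$. The large-sample minimax loss tends to $0$ if $r>r^*$ and stays bounded away from $0$ if $r<r^*$, where:*

| Number of models | Assumption | $r^*$ |
|---|---|---|
| $K=1$ | 1 | $2$ |
| any $K\ge\alpha^{-1/2}$ | 1 | $4$ |
| any $K\ge\alpha^{-1}$ | 2 | $8$ |

*In the second row, if $r<4$, the worst-case power of every level-$\alpha$ procedure tends to $0$. This holds for all sample sizes, even when all scores are independent.*

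Under Assumption 1, arbitrarily many models thus require asymptotically twice the squared signal that one model requires. The proofs are in Appendices A.5 and A.6.

## 5 Related Work

**Benchmark data contamination.** The closest work is Liu et al. (2026b), from which we take the shared-benchmark problem, calibration by known members, and the definition of power. Their criterion is stronger than ours, and their shape conditions are not comparable with Assumption 1. For a single model, Chai et al. (2026) express the effect of filtering through the detector's error rates, and Shihab et al. (2026) give information limits for detecting that a benchmark is contaminated. Khosravi and Huo (2026) certify how many corrupted items a leaderboard claim can tolerate, which complements a bound on how many are present. Carlini et al. (2022) argue that AUC is a poor measure of privacy risk. Corollary 5 identifies a different task for which it is the relevant measure.

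**Conformal selection and multiple testing.** Conformal selection with false discovery rate control is developed by Bates et al. (2023) and Jin and Candès (2023). Our rank cutoffs follow the calibration-conditional approach of the former. The bound $u_j$ uses Storey's (2002) idea of counting nulls through large $p$-values. Simultaneous bounds on false discovery proportions (Goeman and Solari, 2011; Song et al., 2026) treat many selected sets under one labeling of the nulls. The p-filter (Barber and Ramdas, 2017) imposes several constraints on one set, obtained by grouping a single labeling. GCR is the false discovery rate for a partial conjunction null (Benjamini and Heller, 2008). We know of no earlier minimax analysis for one set under $K$ unrelated labelings.

**Greedy covering.** The identity between summed cover times and summed uncovered counts is standard in min-sum set cover (Feige et al., 2004). Linear thresholds are familiar from Benjamini and Hochberg (1995), who index them by sorted $p$-values. Here they are indexed by models, in an order common to all items.

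## 6 Conclusion

We studied shared benchmarks whose contamination is controlled for each audited model. Under ignorable membership, SCS provides this control in finite samples. When a fixed fraction of the pool is pure, its large-sample loss is minimax optimal up to constants in the loss and the level. The level attainable for arbitrarily many models is then of order $1-\mathrm{AUC}$.

**Limitations.** SCS controls MCP and does not control GCR. The guarantee concerns scores on the selected items and does not make those items representative of the pool. Independence across items excludes effects of training that spread between near-duplicates. The constants in Theorem 3 are loose, although the algorithm does not use them. We do not claim that the sample sizes or the dependence on $\tau$ are optimal, and we report no experiments. Finally, AUCs for pretraining data are often close to chance (Duan et al., 2024). In that regime our result is an impossibility statement for small $\alpha$.

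## A Theoretical analysis

### A.1 A concentration lemma

**Lemma 8.** *Let $X$ be a sum of independent Bernoulli variables with mean $\nu$, and let $x>0$. Each of the inequalities $\sqrt X\le\sqrt\nu+\sqrt{2x}$ and $\sqrt\nu\le\sqrt X+\sqrt{2x}$ fails with probability at most $e^{-x}$.*

*Proof.* By Bernstein's inequality, $X\le\nu+\sqrt{2\nu x}+2x/3$ with probability at least $1-e^{-x}$. This implies the first inequality. If the second fails, then $\nu>2x$ and $X<(\sqrt\nu-\sqrt{2x})^2\le\nu-\sqrt{2\nu x}$. By Chernoff's bound, this has probability at most $e^{-x}$. $\square$

### A.2 Proof of Theorem 2

Fix a grid value $\gamma$ with $m\gamma>2\Lambda$. Let
$$P_j^k=\{y:\#\{s:W_s^k\le y\}<jh\}$$
be the set of scores that model $k$ does not flag at step $j$. It depends only on $W$. Write $\mathbb P'$ and $\mathbb E'$ for probability and expectation given $W$, with $Y$ independent of $W$.

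For a deterministic sequence $a\in[K]^j$, possibly empty, define
$$S(a)=\{i:T_i^{a_\ell}\in P_\ell^{a_\ell}\ \forall\ell\le j\},\qquad D(a)=\bigcup_{\ell\le j}D_{a_\ell},\qquad \beta(a)=\mathbb P'(Y^{a_\ell}\in P_\ell^{a_\ell}\ \forall\ell\le j).$$
The algorithm's sets are $S_j=S(k_1,\dots,k_j)$.

**Step 1: an event covering all orderings.** For each $j\le1/\gamma$ and $k\in[K]$, consider the following statements.

- (E0) $\#\{s:G_k(W_s^k)\le j\gamma\}\ge\mathrm{lo}_j(mj\gamma)=jh$.
- (E1) For $a\in[K]^{j-1}$, we have $\mathbb E'|S(a)|\ge\mathrm{lo}_j(|S(a)|)$.
- (E2) For $a\in[K]^{j-1}$, the count $X(a,k)=\#\{i\in (S(a)\cap D_k)\setminus D(a):T_i^k\notin P_j^k\}$ satisfies $\mathbb E'X(a,k)\le\mathrm{up}_j(X(a,k))$.
- (E3) For $a\in[K]^j$, the count $Z(a,k)=|S(a)\cap D_k\cap D(a)|$ satisfies $Z(a,k)\le\mathrm{up}_j(\mathbb E'Z(a,k))$.

The count in (E0) is binomial with mean $mj\gamma$. Given $W$, the other counts are sums of independent Bernoulli variables. By Lemma 8, each individual inequality fails with probability at most $e^{-j\Lambda}$. There are at most $4K^{2j}$ inequalities at step $j$. Summing over all steps and grid values, the probability of any failure is at most
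$$\sum_\gamma\sum_{j\ge1}4\Big(\frac{\delta\gamma^2}2\Big)^j\le\frac{16}7\,\delta\sum_\gamma\gamma^2<\delta .$$
Assume that none fails.

If $G_k(y)>j\gamma$, then every calibration score counted in (E0) lies below $y$, so $y\notin P_j^k$. Assumption 1(a) therefore gives
$$\mathbb P'(T_i^k\in P_j^k)\le j\gamma\qquad\text{for all }i\in D_k. \tag{2}$$

The bounds on conditional means below hold for every deterministic $a$. We evaluate them at the sequence chosen by the algorithm.

**Step 2: uncovered members.** Let $a=(k_1,\dots,k_{j-1})$. We claim that
$$|D_k\setminus D(a)|\le u_j\qquad\text{for every }k. \tag{3}$$
We may assume $b_j>0$. By Assumption 1(b), an item outside $D(a)$ lies in $S(a)$ with probability $\beta(a)$. By (2), an item in $D(a)$ does so with probability at most $j\gamma$. Hence (E1) gives
$$b_j+j\gamma\le\mathbb E'|S(a)|/n\le\max\{\beta(a),j\gamma\}.$$
Since $b_j>0$, it follows that $\beta(a)\ge b_j+j\gamma$.

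For $i\in D_k\setminus D(a)$, whatever the dependence among its scores,
$$\mathbb P'\big(i\in S(a),\ T_i^k\notin P_j^k\big)\ge\beta(a)-j\gamma\ge b_j .$$
Moreover, $X(a,k)\le|F_j^k|\le d_j$ by the greedy choice. Thus (E2) gives $b_j|D_k\setminus D(a)|\le\mathrm{up}_j(d_j)$, which is (3).

**Step 3: covered members.** Now let $a=(k_1,\dots,k_j)$. For $i\in D(a)$, let $\sigma(i)$ be the first $\ell$ with $i\in D_{a_\ell}$. By (2) and (3),
$$\mathbb E'Z(a,k)\le\gamma\sum_{i\in D_k\cap D(a)}\sigma(i)\le\gamma\sum_{\ell\le j}|D_k\setminus D(a_1,\dots,a_{\ell-1})|\le\gamma\sum_{\ell\le j}u_\ell .$$
By (E3) and (3),
$$|S_j\cap D_k|\le Z(a,k)+|D_k\setminus D(a)|\le B_j .$$
This holds simultaneously for all $\gamma$, $j$ and $k$. The stopping rule therefore gives $\mathrm{MCP}(\mathcal S)\le\alpha$. $\square$

### A.3 Proof of Theorem 3

Let $\gamma_0$ be the largest grid value not exceeding $\alpha\tau^3/600$, and let $\Lambda_0$ be the corresponding value of $\Lambda$. Then $\gamma_0/4>c_\tau\alpha$. For $C_\tau$ large enough, the sample size conditions imply
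$$m>\frac{32\Lambda_0}{\gamma_0},\qquad n\ge\frac{28\Lambda_0}{\alpha\tau\gamma_0}. \tag{4}$$
In particular, $m\gamma>32\Lambda$ for every grid value $\gamma\ge\gamma_0$.

**Step 1: few pure items are deleted.** For all grid values $\gamma\ge\gamma_0$, all $j\le1/\gamma$ and all $k$, require
$$\#\{s:G_k(W_s^k)\le j\gamma/4\}\le\mathrm{up}_j(mj\gamma/4),$$
$$\#\{i\in N:G_k(T_i^k)>j\gamma/4\}\le2|N|f(j\gamma/4)+4\Lambda .$$
By Lemma 8, each inequality fails with probability at most $e^{-\Lambda}$. The total failure probability is at most $\sum_\gamma2(K/\gamma)e^{-\Lambda}\le\delta$. Assume that none fails.

Since $\sqrt{2\Lambda}<\sqrt{m\gamma}/4$, we have
$$\mathrm{up}_j(mj\gamma/4)<\tfrac9{16}mj\gamma<jh .$$
Thus every item flagged by model $k$ at step $j$ has $G_k(T_i^k)>j\gamma/4$.

We have $F_{j+1}^k\subseteq F_j^k$, so $d_j$ is nonincreasing. A model that has been chosen flags nothing afterwards. Therefore only the first $\min\{K,1/\gamma\}$ steps can delete items. It follows that every set $S_j$ in every run with $\gamma\ge\gamma_0$ satisfies
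$$\mathrm{Loss}(S_j)\le\varepsilon:=2L_K(\gamma_0/4)+\frac{4\Lambda_0}{\gamma_0\tau n}.$$
It suffices to prove $\mathrm{Loss}(\mathcal S)\le2\varepsilon$. This is trivial if $\varepsilon>1/2$, so suppose $\varepsilon\le1/2$. Then all these sets have at least $\tau n/2$ items.

**Step 2: the algorithm stops no later than the run with $\gamma_0$.** Consider that run. Put $J=\lfloor\tau/(8\gamma_0)\rfloor\ge\tau/(16\gamma_0)$ and $\Delta=2J\Lambda_0$. By (4), $\Delta\le\alpha\tau^2n/112$. For $j\le J$,
$$b_j\ge\tau\big(2^{-1/2}-112^{-1/2}\big)^2-\tau/8\ge\tau/4 .$$
Since $\mathrm{up}_j(x)\le2x+2\Delta$, this gives $u_j\le8(d_j+\Delta)/\tau$. We also have $\sum_{j\le J}d_j\le n$, and hence $d_J\le n/J$ by monotonicity. Therefore
$$\gamma_0\sum_{j\le J}u_j\le\frac{8\gamma_0n}\tau+\Delta,\qquad u_J\le\frac{128\gamma_0n}{\tau^2}+\frac{8\Delta}\tau .$$
Combining these bounds,
$$B_J\le\frac{144\gamma_0n}{\tau^2}+\frac{12\Delta}\tau\le\Big(\frac{144}{600}+\frac{12}{112}\Big)\alpha\tau n\le\alpha|S_J| .$$
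So the algorithm returns one of the sets covered by Step 1, and its loss is at most $\varepsilon$. Enlarging $C_\tau$ if needed gives the first inequality of the theorem. The second follows from (1) and the condition on $n$. $\square$

### A.4 Proof of Theorem 4

Assume $f(\gamma)>0$, since otherwise there is nothing to prove. In particular, $\gamma<1$.

**A general construction.** Take a finite set of types $a$. Each type has a nonempty set of models $H_a\subseteq[K]$, an interval $I_a\subseteq(0,1)$ and a weight $q_a\ge0$. Assume $Q=\sum_aq_a\in(0,1/2]$. Write $\mathbf 1_H$ for the indicator vector of $H$.

Define the non-member vector as follows. With probability $q_a$, let $Y=U\mathbf 1_{H_a}$ with $U$ uniform on $I_a$. With probability $1-Q$, let $Y=0$. For each item, draw independently a copy $Y_i$ of $Y$ and a variable $V_i$ uniform on $(0,1)$. Set
$$T_i^k=V_i\quad\text{if }M_i^k=1,\qquad T_i^k=Y_i^k\quad\text{if }M_i^k=0 .$$
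Each calibration item has one uniform score, common to all models. Assumption 1 holds for every $M$, with $G_k$ uniform.

Put an i.i.d. prior on the rows of $M$. An item is pure with probability $\pi=(1+\tau)/2$. With probability $(1-\pi)q_a/Q$ it has type $a$, meaning that $M_i=\mathbf 1_{H_a}$.

Let $\varphi_i(x)$ be the probability that item $i$ is selected when its score vector is set to $x$. This averages over the other items, the calibration data and the procedure's randomness, all of which are independent of $(M_i,V_i,Y_i)$. Let $\varphi_a$ be the average of $\varphi_i(u\mathbf 1_{H_a})$ over $i\in[n]$ and $u\in I_a$. Then
$$\frac1n\mathbb E|N\setminus\mathcal S|\ge\pi\sum_aq_a(1-\varphi_a). \tag{5}$$
An item of type $a$ with $Y_i=0$ has score vector $V_i\mathbf 1_{H_a}$. Restricting to $V_i\in I_a$ and using $1-Q\ge1/2$ gives
$$\frac1n\mathbb E\,\#\{i\in\mathcal S\text{ of type }a\}\ge\frac{1-\tau}{4Q}\,q_a|I_a|\varphi_a . \tag{6}$$

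In both parts we will show that
$$\sum_aq_a\varphi_a\le Q/2 . \tag{7}$$
Then (5) is at least $Q/4$. By Hoeffding's inequality, $\mathbb P(|N|<\tau n)\le e^{-(1-\tau)^2n/2}$. Since $\mathrm{Loss}(\mathcal S)\ge|N\setminus\mathcal S|/n$, some $M$ with $|N|\ge\tau n$ has
$$\mathbb E\,\mathrm{Loss}(\mathcal S)\ge Q/4-e^{-(1-\tau)^2n/2}. \tag{8}$$

**Part (a).** Let $s_*$ be the largest integer $s\ge0$ with $2^s\le K$ and $2^s\gamma<1$, and put $K'=2^{s_*}$. Write $g_s=f(2^s\gamma)$ for $s\le s_*$, and $g_{s_*+1}=0$. The types are the pairs $(s,b)$ with $0\le s\le s_*$ and $0\le b<2^s$. Define
$$H_{s,b}=\{k\le K':k\equiv b\bmod2^s\},\qquad I_{s,b}=(2^{s-1}\gamma,\,2^s\gamma],\qquad q^0_{s,b}=g_s-g_{s+1}.$$
The total weight is
$$Q_0=\sum_{s\le s_*}2^s(g_s-g_{s+1})\ge\frac12\sum_{s\le s_*}2^sg_s\ge\frac12L_K(\gamma).$$
The last step groups the indices $j\in[2^s,2^{s+1})$. Set $q_a=q_a^0\min\{1,1/(2Q_0)\}$. Then $Q\le1/2$ and $Q\ge\frac12\min\{1,L_K(\gamma)\}$.

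We check the ROC constraint. Each $k\le K'$ belongs to exactly one set $H_{s,b}$ at each scale. Given $t>0$, let $s$ be the smallest scale with $t<2^s\gamma$. Then
$$\mathbb P(Y^k>t)\le\sum_{s'=s}^{s_*}(g_{s'}-g_{s'+1})=g_s\le f(t).$$
If there is no such scale, or if $k>K'$, this probability is zero. So $f_k\le f$ for all $k$.

Level $\alpha$ implies $\mathbb E|\mathcal S\cap D_k|\le\alpha n$ for every $M$, and hence also under the prior. Every type satisfies $|H_a||I_a|/K'=\gamma/2$. Averaging over $k\le K'$ and using (6),
$$\alpha\ge\frac{(1-\tau)\gamma}{8Q}\sum_aq_a\varphi_a=\frac{2\alpha}Q\sum_aq_a\varphi_a . \tag{9}$$
This is (7), and (8) proves (a).

**Part (b).** Take $K$ types, with $H_k=\{k\}$, $I_k=(\gamma/2,\gamma]$ and $q_k=\min\{f(\gamma),1/(2K)\}$. Then $f_k\le f$ and $Q\ge\frac12\min\{1,Kf(\gamma)\}$. GCR control implies $\mathbb E|\mathcal S\setminus N|\le\alpha n$. Summing (6) over the types gives (9) again, and (8) proves (b). $\square$

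**Exact marginal laws.** Blackwell's (1953) theorem states the following. Suppose that, at every type I error, the optimal type II error for testing $P$ against $Q$ is at most that for testing $P'$ against $Q'$. Then one Markov kernel maps $P$ to $P'$ and $Q$ to $Q'$.

Let $f$ be the curve of a continuous member law $G$ and a non-member law $F$ with a nondecreasing likelihood ratio $dG/dF$. Then $f$ is their optimal error curve. Since $f_k\le f$, a kernel maps model $k$'s two marginals in our construction to $(G,F)$. Apply these kernels independently to all scores. Assumption 1 is preserved, and a procedure for the new scores is a randomized procedure for the old ones. Both lower bounds therefore hold with marginals exactly $(G,F)$.

### A.5 Proof of Theorem 6

**Upper bound.** Write $\gamma=\gamma_2$, $\Lambda=\log(16K/\alpha)$ and $h=(\sqrt{m\gamma}-\sqrt{2\Lambda})_+^2$. Let model $k$ flag item $i$ if $R_i^k\ge h$. While some model flags more than $\gamma n$ remaining items, delete the items that it flags. Return the remainder if it has at least $\tau n/2$ items, and return $\emptyset$ otherwise.

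Apply Lemma 8 to $2K$ counts, arguing as for (E0). With probability at least $1-\alpha/8$, the following hold for all $k$:

- Every item not flagged by model $k$ has $G_k(T_i^k)\le\gamma$.
- At most $2\gamma n+4\Lambda$ items have both $M_i^k=1$ and $G_k(T_i^k)\le\gamma$.

At most $\gamma n$ items flagged by $k$ remain, so $|\mathcal S\cap D_k|\le3\gamma n+4\Lambda$. Hence
$$\mathbb E\,\mathrm{MCP}(\mathcal S)\le\frac{3\alpha}4+\frac{8\Lambda}{\tau n}+\frac\alpha8,$$
which is at most $\alpha$ for large $n$.

There are at most $K(\gamma)$ deletions. As $n,m\to\infty$, Chebyshev's inequality shows that the following hold with probability tending to one, uniformly over the class:

- Every flag has $G_k(T_i^k)>\gamma/2$.
- Each model flags at most a fraction $f(\gamma/2)+o(1)$ of $N$.
- $|N|\ge(\tau-o(1))n$.

If $K(\gamma)f(\gamma/2)\le1/3$, the remainder is therefore returned, and its loss is at most $K(\gamma)f(\gamma/2)+o(1)$. Otherwise the claimed bound exceeds one.

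**Lower bound.** Write $\gamma=\gamma_1$, and assume $\gamma<1$, since otherwise the bound is zero. Put $J=K(\gamma)$, $b=(1-\tau)/4$ and $q=\min\{f(\gamma),1/J\}$. Let calibration scores be uniform, and generate items as follows.

- For each $k\le J$, with probability $b\gamma$, the item is a member of model $k$ only. Its score vector is $U\mathbf 1_{\{k\}}$, with $U$ uniform on $(0,\gamma]$.
- With probability $b(1-\gamma)$, it is a member of all of the first $J$ models. Its score vector is $U\mathbf 1_{[J]}$, with $U$ uniform on $(\gamma,1)$.
- Otherwise it is pure. For each $k\le J$, with conditional probability $q$, its score vector is $U\mathbf 1_{\{k\}}$ with $U$ uniform on $(0,\gamma]$. In all other cases the vector is zero.

An item is pure with probability at least $1-2b=(1+\tau)/2$. Each model's member scores are uniform, and the pure scores obey the bound $f$. So this law lies in the class.

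Let $\varphi_k$ be the selection probability at $u\mathbf 1_{\{k\}}$, averaged over items and over $u\in(0,\gamma]$. Level $\alpha$ gives $\alpha\ge b\gamma\varphi_k=2\alpha\varphi_k$. Therefore
$$\mathbb E\,\mathrm{Loss}(\mathcal S)\ge\frac12\sum_{k\le J}q(1-\varphi_k)\ge\frac{Jq}4=\frac14\min\{1,Jf(\gamma)\}.\qquad\square$$

### A.6 Proof of Corollary 7

For fixed $c>0$, we have $\Phi^{-1}(1-c\alpha)\sim\sqrt{2\log(1/\alpha)}$. Thus $f(c\alpha)$ tends to $0$ if $r>2$ and to $1$ if $r<2$. Corollary 5 then gives the first row.

The Gaussian tail estimate also gives
$$f(c\alpha)=\alpha^{(\sqrt r-\sqrt2)_+^2/2+o(1)}.$$
Hence $f(c\alpha)/\alpha$ tends to $0$ if $r>8$ and to $\infty$ if $r<8$. Theorem 6 then gives the third row.

For the second row, $A=\Phi(-\mu/\sqrt2)\le\alpha^{r/4}$. If $r>4$, then (1) and Corollary 5 give $\sup_K\mathcal R_K(\alpha)\to0$.

Now let $r<4$, and take all scores independent given $M$. Put $J=\lceil\alpha^{-1/2}\rceil\le K$ and $\eta=\Phi(-\mu/2)=\alpha^{r/8+o(1)}$. Independently for each item, let it be pure with probability $\pi=(1+\tau)/2$. Otherwise let it be a member of one uniformly chosen model among the first $J$. Given all the data, item $i$ is contaminated with probability
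$$\frac{(1-\pi)\xi_i}{\pi+(1-\pi)\xi_i}\ge(1-\pi)\min\{1,\xi_i\},\qquad\text{where }\ \xi_i=\frac1J\sum_{k\le J}e^{\mu T_i^k-\mu^2/2}.$$

Given $M_i$, the $J$ exponentials are independent, and each exceeds one with probability at least $\eta$. Chernoff's bound gives $\mathbb P(\xi_i<\eta/2)\le e^{-J\eta/8}$. The sets $D_k$ are disjoint, so level $\alpha$ implies
$$J\alpha\ge\frac1n\mathbb E|\mathcal S\setminus N|\ge\frac{(1-\pi)\eta}{2n}\,\mathbb E\,\#\{i\in\mathcal S:\xi_i\ge\eta/2\}.$$
Since $r<4$, it follows that
$$\frac{\mathbb E|\mathcal S|}n\le\frac{4J\alpha}{(1-\tau)\eta}+e^{-J\eta/8}\longrightarrow0 .$$
Markov's inequality gives $\mathbb P(|N|\ge\tau n)\ge1/2$. Therefore some $M$ with $|N|\ge\tau n$ has power at most $2\,\mathbb E|\mathcal S|/(\tau n)$. This tends to zero uniformly in $n$ and $m$. $\square$
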